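# Rounds of Adaptivity in Active Learning on Weighted Graphs: Cut Weight Versus Boundary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds of label requests are needed to approximate a smooth binary signal on a graph with nearly as few samples as a fully sequential method. The setting is worst-case, with noiseless labels, randomized algorithms, a known smoothness bound and unlimited computation. Suppose that some sequential method uses $k\ge2$ samples to recover every signal of cut weight at most $2\Phi$ up to $\varepsilon$ errors. We prove that, on every weighted graph and for every integer $L\ge1$, two rounds with $O(k^{1+1/L}\log^2k)$ samples recover every signal of cut weight at most $\Phi$ up to $O(L\varepsilon)$ errors. One round achieves $O(\varepsilon)$ errors with $O(k^2)$ samples, and some graphs require this many. The factor 2 in the cut weight cannot be lowered. If smoothness is measured by the number of boundary nodes, the quadratic bound survives but the two-round theorem fails: on some graphs of unbounded degree, any constant number of rounds needs $k^{3/2-o(1)}$ samples.

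**Keywords:** active learning on graphs, rounds of adaptivity, hybrid sampling, sampling complexity

## 1. Introduction

We consider the recovery of binary node labels from few samples. A graph $G=(V,E)$ with nonnegative edge weights is given, and the unknown signal is identified with the set $F\subseteq V$ of nodes labeled $+1$. Its *cut weight* $c(F)$ is the total weight of the edges between $F$ and $V\setminus F$. Its *boundary size* is the number of nodes that have an oppositely labeled neighbor. Both are standard measures of smoothness. An estimate $\hat F$ makes $|F\triangle\hat F|$ errors.

Sampling methods differ in how often they wait for answers. Non-adaptive methods, such as cutoff maximization [3] and label selection [4], request all labels together. Sequential methods, such as $S^2$ [2], wait after every label, which is costly when a label takes an experiment. En Gad, Gadde, Avestimehr and Ortega [1] found experimentally that each kind is better in some range of budgets. They proposed a hybrid that starts non-adaptively and then turns sequential, and they left the best moment to switch open. This raises a more basic question: how much is adaptivity worth on a weighted graph, and how much of it is needed?

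For unweighted trees, Cesa-Bianchi et al. [5] gave a non-adaptive method that is optimal up to constants. They noted that their lower bound extends to adaptive queries after doubling the cut size, and they left general graphs open. Recent algorithms for general graphs [6, 7] approximate the non-adaptive objective of [4], which does not compare them with sequential methods. Two-stage sampling is known to be effective for piecewise constant functions on a Euclidean cube [8] and in mixed-norm spaces [9]. Bounds on the power of adaptivity over convex classes appear in [10].

To state our results, let $Q_r(\varepsilon,\Phi)$ be the least budget with which a randomized $r$-round algorithm makes at most $\varepsilon$ errors, with probability at least $2/3$, on each signal of cut weight at most $\Phi$. The nodes of a round are chosen together, using the answers from earlier rounds. The algorithm knows $G$, $\varepsilon$ and $\Phi$, and its running time is unrestricted. Write $Q_\infty$ for fully sequential algorithms, and put $k=\max\{2,Q_\infty(\varepsilon,2\Phi)\}$.

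The main contribution is that, on every weighted graph and for every integer $L\ge1$,
$$Q_2(CL\varepsilon,\Phi)\le C\,k^{1+1/L}\log^2k,$$
where $C$ is an absolute constant (Theorem 1). Neither the size of the graph nor the range of its weights enters. The algorithm is a hybrid which switches after $O(k\log^2k)$ samples, and its second phase is again a single batch.

We complement this with two further findings.

1. One round suffices at a quadratic price: $Q_1(C\varepsilon,\Phi)\le Ck^2$ (Theorem 2). This is tight, and a hybrid that switches after a small fraction of $k$ samples can pay the same price (Theorem 3). If $2\Phi$ is replaced by $s\Phi$ with $1\le s<2$, the price of any constant number of rounds becomes exponential (Section 4.3).

2. Boundary size, in terms of which [1, 2] state their bounds, behaves differently. The quadratic bound still holds. However, on some graphs of unbounded degree, $o(\log k/\log\log k)$ rounds require $k^{3/2-o(1)}$ samples, whatever constant slack is allowed in error and smoothness (Theorem 4).

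## 2. Hybrid Algorithm with Two Rounds

### 2.1. Original Hybrid Method

The hybrid of [1] adds nodes by cutoff maximization until its soft predictions stop changing. It then runs weighted $S^2$, which repeatedly bisects a shortest path between oppositely labeled samples. The second phase takes one round per label.

### 2.2. Two-Round Version

We keep the division into exploration and refinement, but change both phases. The first round looks for a small region outside which the labels can be predicted. The second round samples that region, in the manner of disagreement-based learning [11], and selects the best member of a cover of the signal class, as in [12].

We describe the algorithm for a signal drawn from a known prior $\nu$. The minimax theorem will remove the prior. The node weights $\mu,\pi$, the cover $\mathcal N$ and the numerical parameters are defined in Section 3. Of these, only the index $i$ depends on $\nu$.

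**Algorithm 1 (two-round hybrid).**

1. *Round one.* Sample $3\ell_0$ batches, each consisting of $P=\pi(V)$ independent nodes drawn from $\pi/P$.
2. Let $p(v)$ be the posterior probability that $v\in F$, given the first $i$ batches. Set $M=\{v:p(v)>1/2\}$ and $R=\{v:\theta<p(v)<1-\theta\}$.
3. *Round two.* Sample $n_2$ independent nodes of $R$ with probabilities proportional to $\mu$. Skip this step if $\mu(R)=0$.
4. Return a set $F'\in\mathcal N$ that minimizes the score
$$\mu\big((F'\triangle M)\setminus R\big)+\mu(R)\cdot(\text{fraction of round-two labels that }F'\text{ gets wrong}).$$

The difficulty is to show that $R$ is small and yet contains most of the errors of $M$. We cut the error set at random, at small cost, into cells whose nodes tend to be wrong together. If round one were likely to miss many of these cells, they would provide so many hiding places that no sequential method could succeed either.

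## 3. Analysis of the Two-Round Algorithm

### 3.1. Notation

Fix $\varepsilon,\Phi>0$. Logarithms have base 2 unless indicated. For node weights $m$, write $m(X)=\sum_{v\in X}m(v)$.

Both smoothness measures add up the weights of certain groups of nodes that $X$ splits. The groups are the edges for cut weight, and the closed neighborhoods for boundary size. Every function $c$ of this form satisfies
$$c(X\cup Y),\ c(X\triangle Y)\le c(X)+c(Y),\qquad c(X\setminus Y)+c(Y\setminus X)\le c(X)+c(Y).\tag{1}$$
Indeed, a group split by a Boolean combination of $X$ and $Y$ is split by $X$ or by $Y$. A group that meets both $X\setminus Y$ and $Y\setminus X$ is split by both.

A *hiding family* consists of $N$ disjoint sets $X_1,\dots,X_N$ such that, for some integer $t$ with $1\le t\le N$,
$$|X_j|>\varepsilon/t\quad\text{and}\quad c(X_j)\le2\Phi/t\qquad\text{for all }j.$$
Let $K$ be the largest size of a hiding family, or 2 if that is larger. Let $\mathcal N$ be a maximal collection of signals with $c\le\Phi$ that pairwise differ on more than $\varepsilon$ nodes. Every signal with $c\le\Phi$ is within $\varepsilon$ of a member of $\mathcal N$. Put $H=\max\{1,\log|\mathcal N|\}$.

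**Lemma 1.** *If $k=\max\{2,Q_\infty(\varepsilon/4,2\Phi)\}$, then $K\le48k$ and $H\le k+1$.*

*Proof.* The bound on $H$ is the usual packing argument [13]. With its coins fixed, the algorithm has at most $2^k$ outputs. Each is within $\varepsilon/4$ of at most one member of $\mathcal N$. Hence $\frac23|\mathcal N|\le2^k$.

Now take a hiding family, and form $t$ groups of $g=\lfloor N/t\rfloor\ge N/(2t)$ sets. Choose one set uniformly from each group. Include each chosen set in $F$ independently with probability $1/2$. Then $c(F)\le2\Phi$. Fix the algorithm's coins so that it fails with probability at most $1/3$. Whenever it samples a node of a set, also reveal whether that set was chosen.

While fewer than $g/2$ sets of a group have been visited, a sample discovers the chosen set with probability at most $2/g$. At most $2k/g$ groups reach $g/2$ visited sets. So the expected number of discovered chosen sets is at most $4k/g\le8kt/N$.

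With probability at least $1-16k/N$, therefore, at least $t/2$ chosen sets remain unsampled. Flipping all of them gives an equally likely signal with the same answers, and changes more than $\varepsilon/2$ labels. The algorithm fails on at least one of the two signals. Thus $(1-16k/N)/2\le1/3$, which gives $N\le48k$. ∎

### 3.2. Sampling Weights

The next lemma converts the absence of large hiding families into node weights. It uses uncrossing as in [14].

**Lemma 2.** *Let $1\le t\le2K$ be an integer and let $a\ge4\varepsilon/t$. There is $m:V\to[0,1]$ with $m(V)\le32Ka$ such that $m(X)\ge a/4$ whenever $|X|\ge a$ and $c(X)\le2\Phi/t$.*

*Proof.* By the minimax theorem, it suffices to consider a random set $X$ of this kind and find an admissible $m$ with $\mathbb E\,m(X)\ge a/4$. Let
$$U=\{v:\Pr(v\in X)\ge1/(32K)\}.$$
If $|U|\ge32Ka$, spread weight $32Ka$ evenly on $U$. Then $\mathbb E\,m(X)\ge a$.

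Otherwise let $m$ be the indicator of $U$, and suppose that $\mathbb E|X\cap U|<a/4$. Then $|X\setminus U|>a/2$ with probability at least $1/2$. Draw $8K$ independent copies of $X$, and call a node *private* if it lies in exactly one of them.

Given one copy, each of its nodes outside $U$ fails to be private with probability at most $1/4$. So at least half of those nodes are private with probability at least $1/2$. Each copy thus has more than $a/4\ge\varepsilon/t$ private nodes with probability at least $1/4$. In some outcome, $2K$ copies have this property. Keep only these.

Whenever two kept sets $X,Y$ intersect, (1) gives $c(X\setminus Y)\le c(X)$ or $c(Y\setminus X)\le c(Y)$. Replace the corresponding set by the difference. The process ends, never raises a cost, and removes no private node. It produces a hiding family of size $2K>K$, a contradiction. ∎

Given $\eta\ge21\varepsilon$, let $\mu$ be the weights of Lemma 2 for $t=1$ and $a=29\eta$. Then $0\le\mu\le1$, $\mu(V)\le928K\eta$, and
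$$c(X)\le2\Phi\ \text{ and }\ \mu(X)\le7\eta\quad\Longrightarrow\quad|X|<29\eta.\tag{2}$$
We can therefore measure errors by $\mu$, whose total is bounded independently of $|V|$.

Let $T$ be the power of two with $K<T\le2K$. For $t=2,4,8,\dots,T$, let $m_t$ be the weights of Lemma 2 for $a=4\varepsilon/t$. Define
$$\pi=\frac{\mu}{4\varepsilon}+\sum_t\frac t\varepsilon\,m_t .$$
Increase $\pi$ at one node, by at most 1, so that $P=\pi(V)$ is a positive integer. Then
$$P=O\big(K(\eta/\varepsilon+\log K)\big).\tag{3}$$
A *batch* consists of $P$ independent samples from $\pi/P$. It misses a set $Y$ with probability at most $e^{-\pi(Y)}$.

**Lemma 3.** *If the sets $X_j$ are disjoint and $\pi(X_j)<1$ for all $j$, then*
$$\sum_j\mu(X_j)\le8\varepsilon+\frac{4\varepsilon}\Phi\sum_jc(X_j).$$

*Proof.* Call $X_j$ *sparse* if $\mu(X_j)>4\varepsilon c(X_j)/\Phi$. It suffices to show that the sparse sets have total $\mu$-weight below $8\varepsilon$.

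Let $X$ be one of them. Since $\pi(X)<1$, we have $\mu(X)<4\varepsilon$. If $\mu(X)\ge4\varepsilon/T$, then $4\varepsilon/t\le\mu(X)<8\varepsilon/t$ for some $t\in\{2,4,\dots,T\}$. It follows that $|X|\ge4\varepsilon/t$ and $c(X)<2\Phi/t$. Then $m_t(X)\ge\varepsilon/t$, contradicting $\pi(X)<1$.

So every sparse set has weight below $4\varepsilon/T$. If their total were at least $8\varepsilon$, we could merge them greedily into $T$ disjoint unions with weights in $[4\varepsilon/T,8\varepsilon/T)$. Each union would have more than $\varepsilon/T$ nodes and cost below $2\Phi/T$. This is a hiding family of size $T>K$, a contradiction. ∎

### 3.3. Error Clustering

In this subsection $c$ must be the cut weight. Let $A$ be a random set with $c(A)\le4\Phi$ always. It will be the error set of a current estimate. Put $q(v)=\Pr(v\in A)$.

Fix an integer $\ell\ge1$ and let $\kappa=(8P)^{-1/\ell}$. For $q(v)>0$, define
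$$J(x,v)=\frac{\Pr(x\in A\text{ and }v\in A)}{\Pr(x\in A\text{ or }v\in A)},\qquad S_v=\{x:J(x,v)\ge\kappa\}.$$
Let $A_1,\dots,A_\ell$ be independent copies of $A$ conditioned on containing $v$. Call $v$ *covered* if $q(v)>0$ and
$$\Pr\big(\pi(S_v\cap A_1\cap\dots\cap A_\ell)\ge1/2\big)\ge1/4.\tag{4}$$

**Lemma 4.** *The nodes that are not covered satisfy $\sum\mu(v)q(v)\le112\,\ell\varepsilon$.*

*Proof.* We use min-wise hashing [15], in the form used for rounding in [16]. Take an infinite sequence of independent copies of $A$, and let $h(v)$ be the index of the first copy containing $v$. For $q(v)>0$ we have $\Pr(h(x)=h(v))=J(x,v)$. The copy with index $h(v)$ is distributed as $A$ conditioned on $v\in A$, and it contains every $x$ with $h(x)=h(v)$.

Take $\ell$ such hashes, independent of each other and of $A$. Partition $A$ into cells on which all of them are constant.

Consider the sum of the cut weights of the cells. An edge with exactly one end in $A$ is counted once. An edge $uv$ inside $A$ is counted twice if a hash separates its ends, and otherwise not at all. The probability that it is counted twice is at most
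$$\Pr(u,v\in A)\,\ell\,(1-J(u,v))\le\ell\,\Pr(\text{exactly one of }u,v\text{ is in }A).$$
So the expected sum is at most $4\Phi(1+2\ell)$. Write $D_v$ for the cell of $v\in A$. Lemma 3 gives
$$\sum_v\mu(v)\Pr\big(v\in A,\ \pi(D_v)<1\big)\le8\varepsilon+16(1+2\ell)\varepsilon\le56\,\ell\varepsilon.\tag{5}$$

Now let $v$ be a node that is not covered, with $q(v)>0$, and condition on $v\in A$. The expectation of $\pi(D_v\setminus S_v)$ is at most $P\kappa^\ell=1/8$. So this weight reaches $1/2$ with probability at most $1/4$.

The cell $D_v$ lies in the intersection of $\ell$ independent conditioned copies of $A$. Since (4) fails, $\pi(D_v\cap S_v)$ reaches $1/2$ with probability below $1/4$. Thus $\pi(D_v)<1$ with probability at least $1/2$, and (5) proves the lemma. ∎

One batch makes progress at a covered node in two ways. It either lowers the chance of an error, or singles out the occasions on which an error is likely. Write $b(p)=\min\{p,1-p\}$.

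**Lemma 5.** *Let $v$ be covered and put $q=q(v)$. Let $q'$ be the posterior probability of $v\in A$ after observing which nodes of an independent batch lie in $A$.*

*(a) If $\kappa\ge4/5$ and $q\le2/3$, then $\mathbb E\,b(q')\le\frac56b(q)$.*

*(b) With $\theta=\kappa^3/48$, we have $\mathbb E\min\{q',\theta\}\le\frac{47}{48}q$.*

*Proof.* For $x\in S_v$, we have $\Pr(x\in A\text{ or }v\in A)\le q/\kappa$.

(a) By (4), $\pi(S_v)\ge1/2$. So the batch contains some $x\in S_v$ with probability at least $1-e^{-1/2}>1/3$. Guessing that $v\in A$ exactly when $x\in A$ is wrong with probability at most $(1-\kappa)q/\kappa\le q/4\le b(q)/2$. For every other batch, the Bayes error is at most $b(q)$. Averaging proves (a).

(b) Put $Y_j=S_v\cap A_1\cap\dots\cap A_j$, with $Y_0=S_v$. On the event in (4), the $\ell$ ratios $\pi(Y_{j+1})/\pi(Y_j)$ are at most 1 and have product at least $1/(2P)>\kappa^\ell$. So at least half of them are at least $\kappa^2$. Averaging over $j$ and over the value of $Y_j$ gives a fixed set $Y\subseteq S_v$ with
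$$\Pr\Big(\pi(Y\cap A)\ge\max\{1/2,\ \kappa^2\pi(Y)\}\ \Big|\ v\in A\Big)\ge1/8.\tag{6}$$

Mark each sample of the batch that lies in $Y$ independently with probability $\alpha=\min\{1,1/(\kappa^2\pi(Y))\}$. Let $\mathcal T$ be the event that some marked sample lies in $A$.

On the event in (6), $\alpha\pi(Y\cap A)\ge1/2$. Hence $\Pr(\mathcal T\mid v\in A)\ge\frac18\cdot\frac13$. On the other hand,
$$\Pr(\mathcal T)\le\alpha\sum_{x\in Y}\pi(x)q(x)\le q/\kappa^3.$$
The event $\mathcal T$ depends only on the observations and on independent coins. Therefore
$$\mathbb E\min\{q',\theta\}\le\theta\Pr(\mathcal T)+\Pr(v\in A,\ \mathcal T^c)\le\frac q{48}+\frac{23q}{24}.\qquad∎$$

### 3.4. Query Complexity

**Theorem 1.** *For every weighted graph, all $\varepsilon,\Phi>0$ and every integer $L\ge1$, there is a randomized two-round algorithm with*
$$n_1=O(K\log^2K)\qquad\text{and}\qquad n_2=O(HK^{1/L}\log K)$$
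*samples in its two rounds. On each signal of cut weight at most $\Phi$, it makes $O(L\varepsilon)$ errors with probability at least $2/3$. In particular, for $k=\max\{2,Q_\infty(\varepsilon/4,2\Phi)\}$, it uses $O(k^{1+1/L}\log^2k)$ samples. All implied constants are absolute.*

**Theorem 2.** *With the same $k$, one round of $O(KH)=O(k^2)$ samples makes $O(\varepsilon)$ errors with probability at least $2/3$ on each such signal. This also holds with boundary size in place of cut weight throughout.*

Replacing $\varepsilon$ by $4\varepsilon$ gives the forms stated in Section 1. Both proofs use the following guarantee for the second round.

**Lemma 6.** *Fix $F,M,R$ and $\rho>0$ with $c(F)\le\Phi$, $\mu((F\triangle M)\setminus R)\le\eta$ and $\mu(R)\le\rho$. With $n_2=\lceil2(H+3)\rho/\eta\rceil$, steps 3 and 4 of Algorithm 1 make fewer than $29\eta$ errors with probability at least $0.9$.*

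*Proof.* Choose $F_0\in\mathcal N$ within $\varepsilon$ of $F$. The first term of its score is at most $\eta+\varepsilon$. The second has mean at most $\varepsilon$. So, with probability at least $0.95$, its score is at most $\eta+21\varepsilon\le2\eta$.

Suppose that $F'\in\mathcal N$ has $\mu((F'\triangle F)\cap R)>4\eta$. By the Chernoff bound, the second term of its score is at most $2\eta$ with probability at most $e^{-n_2\eta/(2\rho)}\le e^{-H-3}$. The union over $\mathcal N$ has probability below $0.05$.

Outside these two failure events, the output $\hat F$ has score at most $2\eta$. Then $\hat F\triangle F$ has $\mu$-weight at most $3\eta$ outside $R$ and at most $4\eta$ inside $R$. Since $c(\hat F\triangle F)\le2\Phi$, the claim follows from (2). ∎

*Proof of Theorem 1.* We may assume $L\le\lceil\log K\rceil$, because $K^{1/L}\le2$ already at that value. Set
$$\eta=10^5L\varepsilon,\qquad\ell_0=\lceil\log_{5/4}(8P)\rceil,\qquad\theta=\tfrac1{48}(8P)^{-1/(2L)}.$$
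By (3), $P=O(K\log K)$. Hence $n_1=3\ell_0P=O(K\log^2K)$ and $1/\theta=O(K^{1/L})$.

Draw $F$ from an arbitrary prior $\nu$ on the signals with $c\le\Phi$. Let $p_i(v)$ be the posterior probability of $v\in F$ after $i$ batches, and put $b_i(v)=b(p_i(v))$. By concavity, neither $b_i(v)$ nor $\min\{b_i(v),\theta\}$ increases in conditional expectation when a batch is added.

*The error set.* Condition on the first $i$ batches. For uniform $\tau\in[1/3,2/3]$, the set $M_\tau=\{v:p_i(v)>\tau\}$ cuts an edge $uv$ with probability at most $3|p_i(u)-p_i(v)|$. This is at most three times the posterior probability that $F$ cuts the edge. So we can fix $\tau$ with $c(M_\tau)\le3\Phi$.

The set $A=F\triangle M_\tau$ then has $c(A)\le4\Phi$, and a label reveals membership in $A$. Its marginals satisfy $q(v)\in\{p_i(v),1-p_i(v)\}$ and $b_i(v)\le q(v)\le2/3$. Moreover $q(v)=b_i(v)$ whenever $b_i(v)<1/3$. We apply Section 3.3 to $A$ with two values of $\ell$.

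*Total uncertainty.* Let $\Psi_i=\mathbb E\sum_v\mu(v)b_i(v)$. Take $\ell=\ell_0$, so that $\kappa\ge4/5$. Lemmas 4 and 5(a) give
$$\Psi_{i+1}\le\tfrac56\Psi_i+\tfrac16\cdot112\,\ell_0\varepsilon.$$
We have $\Psi_0\le\mu(V)/2\le2\varepsilon P$ and $(5/6)^{2\ell_0}\le1/(8P)$. Therefore
$$\Psi_i\le113\,\ell_0\varepsilon\qquad\text{for all }i\ge2\ell_0.\tag{7}$$

*Errors at confident nodes.* Define
$$\Theta_i=\mathbb E\sum_v\mu(v)\min\{b_i(v),\theta\},\qquad\Lambda_i=\mathbb E\sum_{v:\,b_i(v)\le\theta}\mu(v)b_i(v).$$
Take $\ell=6L$, so that $\theta=\kappa^3/48$. Apply Lemma 5(b) at the covered nodes with $b_i(v)\le\theta$, using $b(q')\le q'$. Together with Lemma 4, this gives
$$\Theta_i-\Theta_{i+1}\ge\tfrac1{48}(\Lambda_i-672L\varepsilon).$$
Sum over $2\ell_0\le i<3\ell_0$, and use $\Theta_{2\ell_0}\le\Psi_{2\ell_0}\le113\ell_0\varepsilon$. Some index in this range satisfies
$$\Lambda_i\le(672L+48\cdot113)\varepsilon\le\eta/10.$$
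This is the index $i$ of Algorithm 1. A similar averaging over conditioning steps is used in correlation rounding [17].

*The second round.* For this index, $\mathbb E\,\mu((F\triangle M)\setminus R)=\Lambda_i$ and $\mathbb E\,\mu(R)\le\Psi_i/\theta$. By (7) and Markov's inequality, the hypotheses of Lemma 6 hold with probability at least $0.8$ for $\rho=1130\,\ell_0\varepsilon/\theta$. This gives $n_2=O(HK^{1/L}\log K)$. The algorithm makes fewer than $29\eta$ errors with probability at least $0.72$.

*Removing the prior.* Neither the first round nor $n_2$ depends on $\nu$. There are finitely many signals, and finitely many deterministic rules for choosing the second round and the output. For each prior, some rule succeeds with probability at least $0.72$. By the minimax theorem, one mixture of rules does so on every signal. The bound in terms of $k$ follows from Lemma 1. ∎

*Proof of Theorem 2.* Apply Lemma 6 with $\eta=21\varepsilon$, $R=V$, $M=\emptyset$ and $\rho=928K\eta$. No first round is needed, and $n_2=O(KH)$. Lemmas 1, 2 and 6 use no property of $c$ beyond (1), so they also hold for boundary size. ∎

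## 4. Separating Examples

All the graphs below are connected and have unit edge weights.

### 4.1. Switching Too Early

**Theorem 3.** *For every $B\ge2$ there is $C_B$ with the following property. For every integer $k\ge4$ there are a graph and $\varepsilon,\Phi$ such that $Q_2(\varepsilon,B\Phi)\le C_Bk$. Yet a two-round algorithm for error $B\varepsilon$ and cut weight $\Phi$ that takes at most $k/10$ samples in round one needs at least $k^2/10$ in round two. In particular, $Q_1(B\varepsilon,\Phi)\ge k^2/10$.*

The example hides one hard block among many easy ones, as in [9]. We use two facts about the cube $\{0,1\}^d$.

- A set of density $\alpha$ has at least $2^d\alpha\log(1/\alpha)$ cut edges [18].
- For all $B,\delta>0$ there is a number $j_0$, independent of $d$, such that a set with at most $B2^{d-1}$ cut edges differs in at most $\delta2^d$ points from a set determined by at most $j_0$ coordinates [19].

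*Proof.* Take $k$ cubes of dimension $d=2^k$, and join their zero corners by a path. Put $\Phi=2^{d-1}$ and $\varepsilon=2^d/(5B)$.

*Lower bound.* Choose a cube $i$ and a coordinate $j$ uniformly, and let $F$ consist of the points of cube $i$ with $x_j=1$. These signals have cut weight $\Phi$ and pairwise distance at least $2^{d-1}>2B\varepsilon$. So a successful output identifies $(i,j)$.

Fix the algorithm's coins. Round one touches cube $i$ with probability at most $1/10$. If it does not, all its answers are $-1$, and round two samples a fixed set. If that set has fewer than $k^2/10$ nodes, then fewer than $k/5$ cubes contain $k/2$ of them or more. In any other cube there are at most $2^{k/2}$ answer patterns for the $2^k$ values of $j$. The success probability is at most $1/10+1/5+2^{-k/2}<2/3$.

*Upper bound.* Let $c(F)\le B\Phi$, and let $\alpha_i\le1/2$ be the density of the minority label in cube $i$. The first fact gives
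$$\sum_i\alpha_i\le\sum_i\alpha_i\log(1/\alpha_i)\le B/2.$$
In round one, take $m$ uniform samples from each cube. Where they agree, predict their label on the whole cube. In cube $i$, this rule contributes an expected error fraction of
$$\alpha_i(1-\alpha_i)^m+(1-\alpha_i)\alpha_i^m\le2\alpha_ie^{-m\alpha_i}.$$
As $m\to\infty$, the ratio $e^{-m\alpha}/\log(1/\alpha)$ tends to zero uniformly on $(0,1/2]$. So some $m$ depending only on $B$ makes the expected total of these errors at most $\varepsilon/20$. With probability at least $0.9$, the total is at most $\varepsilon/2$.

The expected number of cubes showing both labels is at most $mB/2$. With probability at least $0.9$ it is at most $g=5mB$. If it is larger, give up.

Apply the second fact with $\delta=1/(30Bg)$. There are at most $d^{j_0}2^{2^{j_0}}$ candidate sets in a cube. In round two, take $O_B(\log d)=O_B(k)$ uniform samples in each cube that showed both labels. By Hoeffding's inequality, with probability at least $0.9$, these estimate the error fraction of every candidate in every such cube within $\delta$. The empirically best candidates then make at most $3\delta g2^d=\varepsilon/2$ errors in total. Altogether, the algorithm succeeds with probability at least $0.7$. ∎

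### 4.2. Boundary Size

Let $Q_r^\partial$ be defined like $Q_r$, with boundary size in place of cut weight.

**Theorem 4.** *For every $B\ge2$ and every sufficiently large square $N$, there are a graph and $\varepsilon,\Phi$ such that, for all $r\ge1$,*
$$Q^\partial_\infty(\varepsilon,B\Phi)\le3N\log^4N,\qquad Q^\partial_r(B\varepsilon,\Phi)\ge\frac{N^{3/2}}{(3\log^2N)^{r+1}}-N.$$

For $k=3N\log^4N$ and $r=o(\log k/\log\log k)$, the lower bound is $k^{3/2-o(1)}$. The construction encodes a search for a planted subgraph by edge probes, a problem studied for cliques in [20].

*Proof.* Put $z=\sqrt N$ and $D=\log^2N$. Let $\Gamma$ be a random graph on $N$ vertices with edge probability $D/z$. Independently, let $Z$ contain each vertex with probability $1/z$. With probability $1-o(1)$:

1. All degrees of $\Gamma$ are at most $2Dz$.
2. Every set of $u\le z/\log N$ vertices spans at most $6u\log N$ edges.
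3. $|Z|\le2z$, and $Z$ spans between $zD/4$ and $zD$ edges.

Properties 1 and 3 follow from Chernoff bounds. In property 2, the mean for a fixed set is at most $u(\log N)/2$. The Chernoff bound gives failure probability at most $N^{-6u}$, and there are at most $N^u$ sets. Fix $\Gamma$ with properties 1 and 2 for which property 3 has probability at least $0.99$ over $Z$.

*The graph.* Let $s\le NDz$ be the number of edges of $\Gamma$. Set $\Phi=s(2z+1)$ and $\varepsilon=18Bz\log N$. The graph $G$ has three kinds of nodes:

- a group $W_u$ of $s$ nodes for each vertex $u$ of $\Gamma$;
- one node for each edge $uv$ of $\Gamma$, joined to all of $W_u\cup W_v$;
- a clique of more than $B\Phi$ nodes, joined to all the groups.

In a signal of boundary size at most $B\Phi$, the clique and the groups share one background label, since otherwise every clique node is a boundary node. The nodes with the other label form a subgraph of $\Gamma$. If this subgraph has $u$ non-isolated vertices, the boundary size lies between $su$ and $s(u+1)$. Thus $u\le3Bz$. Conversely, every subgraph with $u\le2z$ has boundary size at most $\Phi$.

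*Upper bound.* One sample reveals the background label. Next sample $\lceil2N\log^4N\rceil$ uniform edges of $\Gamma$. Whenever an edge of the hidden subgraph is found, sample all unsampled edges at its endpoints, and continue in this way. The exploration costs at most $3Bz\cdot2Dz=6BND$ samples, so the total is within the stated budget for large $N$.

There are at most $3B\log N$ components with more than $z/\log N$ vertices. Each has at least $z/(2\log N)$ edges, so the uniform samples miss it with probability at most $1/N$. With probability $1-o(1)$, all these components are recovered. By property 2, the others have at most $6\log N\cdot3Bz=\varepsilon$ edges in total. Predict the background label on all unsampled nodes.

*Lower bound.* Label the edges inside the random set $Z$ by $+1$, and all other nodes by $-1$. Consider a valid $r$-round algorithm with budget $n$. Fix its coins so that, with probability at least $1/2$, property 3 holds and it makes at most $B\varepsilon$ errors. For large $N$, $B\varepsilon\le zD/8$.

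Append one more round, which samples the nodes predicted $+1$ provided there are at most $2zD$ of them. Let $U_t$ be the set of endpoints of the positive edges seen in the first $t$ rounds. On the event above, $U_{r+1}$ spans at least $zD/8>6z$ edges. Property 2 then forces $|U_{r+1}|>z/\log N$. Hence
$$\mathbb E|U_{r+1}|\ge z/(2\log N).\tag{8}$$

The answers in the first $t$ rounds say exactly that $U_t\subseteq Z$ and that certain edges are not inside $Z$. The latter is a decreasing event in $Z\setminus U_t$. Harris's inequality [21] states that, under a product measure, conditioning on a decreasing event cannot raise the probability of an increasing event. So an edge with $j$ endpoints outside $U_t$ is positive with conditional probability at most $z^{-j}$.

In the next round, sampled edges with exactly one endpoint in $U_t$ therefore add at most $2D|U_t|$ new vertices in expectation. Those with no endpoint in $U_t$ add at most $2n'/N$, where $n'=n+2zD$. Since $U_0=\emptyset$,
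$$\mathbb E|U_{r+1}|\le\frac{2n'}N\sum_{j=0}^r(1+2D)^j\le\frac{2n'}N(3D)^r.$$
Combine this with (8), using $4\log N\le3D$ and $2zD\le N$. ∎

### 4.3. The Factor Two

On a path with $n$ nodes, let $\Phi=1$ and $1\le s<2$. A signal of cut weight at most $s\Phi$ has at most one cut edge, so bisection recovers it exactly with $\lceil\log n\rceil+2$ samples.

On the $n$ signals $\{1,\dots,j\}$, a round of at most $m$ samples has at most $m+1$ outcomes. An output is within $\varepsilon$ of at most $2\varepsilon+1$ of these signals. Hence
$$\big(Q_r(\varepsilon,1)+1\big)^r(2\varepsilon+1)\ge2n/3.$$
For constant $r$ and $\varepsilon$, the budget is exponential in the sequential budget. This familiar example shows that neither Theorem 1 nor Theorem 2 holds with $s\Phi$ in place of $2\Phi$.

## 5. Conclusions

For signals of bounded cut weight, we compared few-round algorithms with the best sequential algorithm for twice that weight, allowing a constant factor in the error. The worst-case exponent of the sample cost is 2 for one round. For two rounds it tends to 1 as the allowed constant grows. For signals of bounded boundary size, the exponent lies between $3/2$ and $2$ for every constant number of rounds.

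These results concern samples only. We give no efficient implementation, and we do not show that cutoff maximization can serve as the first round. It also remains open whether the factor $k^{1/L}$ in Theorem 1 is necessary, and what the exact exponent is for boundary size.
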